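# SHARP CONVERGENCE RATES OF A SHRINKING PROJECTION METHOD FOR THREE SUBSPACES IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how slowly Takahashi's shrinking projection method for two demigeneralized mappings and a maximal monotone operator can converge on three linearly regular closed subspaces of a Hilbert space. Fix demigeneralized constants in $(-1,1)$ and any admissible relaxation parameters. A nonnegative sequence $\{\varepsilon_n\}$ is a lower bound for the errors of some such problem if and only if $\sum_{k\ge n}\varepsilon_k^2=O(1/n)$. In particular, the rates $1/n$ for the best iterate and $1/\sqrt n$ for the last iterate are sharp, even when the product of the three projections has arbitrarily small norm. We also construct two linear contractions for which the unrelaxed method has error of exact order $1/n$, while the classical shrinking projection method for their composition halves the error at every step.

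2020 *Mathematics Subject Classification.* 47H09, 47J25, 41A25.

*Key words and phrases.* Shrinking projection method, demigeneralized mapping, orthogonal projection, rate of convergence, lower bound.

## 1. Introduction

Let $H$ be a real Hilbert space and let $U:H\to H$ have a nonempty fixed point set $F(U)$. For $\eta<1$, we say that $U$ is $\eta$-demigeneralized [10] if
$$2\langle x-q,x-Ux\rangle\ge(1-\eta)\|x-Ux\|^2,\quad\forall x\in H,\ q\in F(U).$$
It is demiclosed if $x_n\rightharpoonup p$ and $x_n-Ux_n\to0$ imply $p\in F(U)$. The orthogonal projection onto a closed subspace is demiclosed and $\eta$-demigeneralized for every $\eta\in[-1,1)$.

The shrinking projection method of Takahashi, Takeuchi and Kubota [9] adds one half-space at each step and projects the initial point onto the intersection of all half-spaces found so far. Takahashi [8] introduced a version for three operators in which each operator contributes its own half-space. His theorem holds in uniformly convex and uniformly smooth Banach spaces. For mappings defined on a whole Hilbert space, it reads as follows.

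**Theorem 1.1** ([8, Theorem 3.2]). *Let $A$ be a maximal monotone operator on $H$. Let $S,T:H\to H$ be demiclosed, with $S$ $\eta$-demigeneralized and $T$ $\tau$-demigeneralized, and suppose that $\Omega=F(S)\cap F(T)\cap A^{-1}0\ne\emptyset$. Assume that*
$$\{\alpha_n\},\{\beta_n\}\subset[0,1],\quad\sup_n\alpha_n<1,\quad\sup_n\beta_n<1,\quad\inf_nr_n>0.\tag{1.1}$$
*Starting from $x_1\in H$ and $C_1=H$, put*
$$\begin{cases}
v_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\
z_n=\beta_nv_n+(1-\beta_n)Tv_n,\\
u_n=(I+r_nA)^{-1}z_n,\\
C_{n+1}=\big\{z\in C_n:\ 2\langle x_n-z,x_n-v_n\rangle\ge(1-\eta)\|x_n-v_n\|^2,\\
\qquad\qquad 2\langle v_n-z,v_n-z_n\rangle\ge(1-\tau)\|v_n-z_n\|^2,\\
\qquad\qquad\langle z_n-z,z_n-u_n\rangle\ge\|z_n-u_n\|^2\big\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}\tag{1.2}$$
*Then $\Omega\subset C_n$ for all $n$, and $x_n\to P_\Omega x_1$.*

No rate is given in [8]. A basic test case consists of three closed subspaces $M_1,M_2,M_3$ with orthogonal projections $P_1,P_2,P_3$. We take $S=P_1$, $T=P_2$ and $A=\partial i_{M_3}$, the subdifferential of the indicator function, whose resolvent is $P_3$. If the subspaces are linearly regular, then the powers of $P_3P_2P_1$ converge linearly. Slow convergence of these powers occurs only without regularity; see [1, 2, 3]. It is therefore natural to ask whether regularity also makes (1.2) converge linearly.

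The closest earlier results that we know are due to Pang. Under a linear error bound, he proved in [7] that Haugazeau's method has rate $O(1/n)$ for the objective value and $O(1/\sqrt n)$ for the iterates. He gave lower bounds of order $1/n$ for the objective value in two settings: Haugazeau's method itself, which retains only two half-spaces, and a model with a large number of constraints. In [6], he studied a method which retains all supporting half-spaces, and proved finite convergence for cones in $\mathbb R^d$ under a condition on the normal cone.

In this paper, we show that (1.2) can be as slow as a linear error bound permits, although it retains all its half-spaces and the data are just three subspaces. Let $\eta,\tau\in(-1,1)$; this includes the value $0$ used for projections in [8, Theorem 4.7]. Given parameters satisfying (1.1) and a nonnegative sequence with $\sum_{k\ge n}\varepsilon_k^2=O(1/n)$, we construct subspaces of $\ell^2$ and an initial point such that $\|P_2P_1\|$ is as small as desired and the error has exact order $\varepsilon_n+1/n$. The condition on $\{\varepsilon_n\}$ is also necessary. By contrast, the choice $\eta=\tau=-1$, $\alpha_n=\beta_n=0$ gives linear convergence for all regular triples. Finally, we show by a linear example that the separate half-spaces of [8] can be exponentially worse than the single half-space of [9].

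## 2. Preliminaries

All spaces are real, and $\mathbb N=\{1,2,\dots\}$. For positive sequences, $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for all $n$. We write $d(x,C)$ for the distance from $x$ to a nonempty closed convex set $C$, and $P_C$ for the metric projection onto $C$. The next two lemmas are standard.

**Lemma 2.1** (see [2]). *For $x\in H$ and $p\in C$, we have $p=P_Cx$ if and only if $\langle z-p,x-p\rangle\le0$ for all $z\in C$. In this case,*
$$\|x-z\|^2\ge\|x-p\|^2+\|p-z\|^2,\quad\forall z\in C.$$

**Lemma 2.2** (see [4]). *Let $G$ be a self-adjoint operator on a Hilbert space $X$ with $0\le G\le I$. Then*
$$\widehat G=\begin{pmatrix}G&(G-G^2)^{1/2}\\(G-G^2)^{1/2}&I-G\end{pmatrix}$$
*is an orthogonal projection on $X\oplus X$. If $X$ is identified with $X\oplus\{0\}$, then $\langle\widehat Gx,y\rangle=\langle Gx,y\rangle$ for all $x,y\in X$.*

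A triple of closed subspaces with intersection $\Omega$ is called *(linearly) regular* if there is a constant $L_0$ such that
$$d(x,\Omega)\le L_0\sum_{i=1}^3d(x,M_i),\quad\forall x\in H.$$
This is equivalent to the closedness of $M_1^\perp+M_2^\perp+M_3^\perp$; see [2]. If $\|P_2P_1\|\le\omega<1$, then $\Omega=\{0\}$ and the triple is regular, because
$$(1-\omega)\|x\|\le\|x-P_2P_1x\|\le d(x,M_2)+d(x,M_1).$$

By *the method for $(M_1,M_2,M_3)$* we mean (1.2) with $S=P_1$, $T=P_2$, $A=\partial i_{M_3}$ and $\eta,\tau\in[-1,1)$. Put $a_n=x_n-P_1x_n$, $b_n=v_n-P_2v_n$ and
$$\theta_n=1-\tfrac12(1-\eta)(1-\alpha_n),\qquad\theta'_n=1-\tfrac12(1-\tau)(1-\beta_n).$$
An orthogonal projection $P$ satisfies $\langle x,x-Px\rangle=\|x-Px\|^2$. Hence the three inequalities in (1.2) become
$$\langle z,a_n\rangle\le\theta_n\|a_n\|^2,\qquad\langle z,b_n\rangle\le\theta'_n\|b_n\|^2,\qquad\langle z,z_n-P_3z_n\rangle\le0.\tag{2.1}$$
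Their normal vectors are orthogonal to $\Omega$, so $C_n+\Omega=C_n$. By Lemma 2.1,
$$x_1-x_n\perp\Omega\quad\text{and}\quad d(x_n,\Omega)=\|x_n-P_\Omega x_1\|.\tag{2.2}$$

## 3. Main Result

In this section, we first record an upper bound and then construct subspaces which attain it. The argument for the upper bound is an adaptation of [7, Theorem 4.8].

**Lemma 3.1.** *In the setting of Theorem 1.1, suppose that, for some constant $L_1$,*
$$d(x_n,\Omega)\le L_1\big(\|x_n-v_n\|+\|v_n-z_n\|+\|z_n-u_n\|\big),\quad\forall n\in\mathbb N.\tag{3.1}$$
*Then $\sum_{k\ge n}d(x_k,\Omega)^2=O(1/n)$. In particular, the method for a regular triple satisfies*
$$\sum_{k\ge n}\|x_k-P_\Omega x_1\|^2=O(1/n).$$

*Proof.* Since $x_{n+1}\in C_{n+1}$, the Cauchy–Schwarz inequality gives
$$(1-\eta)\|x_n-v_n\|\le2\|x_n-x_{n+1}\|,\qquad(1-\tau)\|v_n-z_n\|\le2\|v_n-x_{n+1}\|$$
and $\|z_n-u_n\|\le\|z_n-x_{n+1}\|$. By the triangle inequality and (3.1), there is $L\ge1$ with $d(x_n,\Omega)\le L\|x_n-x_{n+1}\|$ for all $n$.

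We may assume that $D=d(x_1,\Omega)>0$. Put $\Delta_n=D^2-\|x_1-x_n\|^2$, which is nonnegative since $\Omega\subset C_n$. From Lemma 2.1 and $D\le\|x_1-x_n\|+d(x_n,\Omega)$, we get
$$\Delta_n-\Delta_{n+1}\ge L^{-2}d(x_n,\Omega)^2,\qquad\Delta_n\le2D\,d(x_n,\Omega).\tag{3.2}$$
Thus $1/\Delta_{n+1}-1/\Delta_n\ge(2DL)^{-2}$ whenever $\Delta_{n+1}>0$, and so $\Delta_n\le4D^2L^2/n$. Summing the first inequality of (3.2) proves the first assertion.

For subspaces, we have
$$d(x_n,M_1)=\frac{\|x_n-v_n\|}{1-\alpha_n},\qquad d(x_n,M_2)\le\|x_n-v_n\|+\frac{\|v_n-z_n\|}{1-\beta_n}$$
and $d(x_n,M_3)\le\|x_n-u_n\|$. Hence regularity and (1.1) imply (3.1), and (2.2) gives the second assertion. $\square$

The iterates in our example will be $h_ne+s_n\xi_n$, where $e,\xi_1,\xi_2,\dots$ are orthonormal. As in the classical lower bounds for first order methods [5], a tridiagonal matrix brings in one new coordinate at each step. The first and third half-spaces in (2.1) will determine the next iterate. The third depends only on the direction of its normal vector, and we use $M_2$ to prescribe this direction. The following lemma supplies the scalars.

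**Lemma 3.2.** *Let $\kappa>0$ and $\delta\in(0,1)$, and suppose that $\kappa\le\theta_n\le1-2\kappa$ for all $n$. Let $\varepsilon_n\ge0$ satisfy $\sum_{k\ge n}\varepsilon_k^2=O(1/n)$. Then there are positive sequences $\{h_n\},\{s_n\},\{\rho_n\}$ with $1=h_1>h_2>\cdots$ such that, with*
$$\lambda_n=\frac{1-h_{n+1}}{h_n},\qquad d_n=\frac{s_{n+1}^2}{\lambda_n},$$
*the following hold:*

1. *$\theta_n(h_n^2+\rho_n^2)=h_nh_{n+1}-d_n\ge h_nh_{n+2}$ for all $n$;*
2. *$d_n\le\rho_n\rho_{n+1}/4$ for all $n$;*
3. *$s_n\le s_1$ and $\rho_m\le\delta s_n$ whenever $m\ge n$;*
4. *$h_n=O(1/n)$ and $s_n\asymp\varepsilon_n+1/n$.*

*Proof.* Put $\Lambda=8/(\kappa\delta)^2$. We first construct $\{h_n\}$ and $\{s_n\}$ such that $h_2\le1-\kappa$, the numbers $w_n=h_{n+1}-\theta_nh_n$ are positive, and
$$\Lambda s_n^2\le\min\{w_{n-1},\sqrt{w_{n-1}w_n},\,h_n-h_{n+1}\},\quad n\ge2,\tag{3.3}$$
$$\Lambda h_mw_m\le s_n^2,\quad m\ge n\ge1.\tag{3.4}$$

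Choose $N\ge2$ with $(1-\kappa)^{N-1}\le\Lambda^{-4}$. Put $h_1=1$ and, for $n<N$,
$$w_n=\Lambda^{-4n},\qquad h_{n+1}=\theta_nh_n+w_n,\qquad s_n^2=\Lambda w_n.$$
Then $h_n\ge\kappa^{n-1}$ for $n\le N$. For $n<N$, it follows that $w_n\le\kappa h_n$, and therefore
$$h_{n+1}\le(1-\kappa)h_n,\qquad h_n-h_{n+1}\ge\kappa^n\ge\Lambda^{-n}.$$
In particular, $h_2\le1-\kappa$ and $h_N\le\Lambda^{-4}$. For $2\le n<N$, we have $\Lambda s_n^2=\Lambda^{2-4n}=\sqrt{w_{n-1}w_n}$, and (3.3) follows.

To treat $n\ge N$, put $l=2/\kappa$ and
$$t_n=\frac1{n+l}+\sigma\sum_{k\ge n}\varepsilon_k^2,$$
where $\sigma>0$ is so small that the second term is at most $\kappa/(2(n+l))$ for all $n$. Since
$$t_n-t_{n+1}=\frac1{(n+l)(n+l+1)}+\sigma\varepsilon_n^2,$$
we have
$$t_n\le\frac2{n+l}\le1,\qquad\frac{t_n^2}8\le t_n-t_{n+1}\le\kappa t_n.$$
Put $\gamma=\Lambda^{-4N}$, $y_N=h_N-\gamma t_N>0$ and $y_{n+1}=\theta_ny_n$ for $n\ge N$. For $n\ge N$, define
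$$h_n=y_n+\gamma t_n,\qquad s_n^2=\gamma\Lambda h_nt_n+\gamma^2(t_n-t_{n+1}).$$
Then $\{h_n\}$ is strictly decreasing. Since $\{y_n\}$ decreases geometrically, (4) holds.

Let $n\ge N$. The number $w_n=\gamma(t_{n+1}-\theta_nt_n)$ lies in $[\kappa\gamma t_n,\gamma t_n]$. We also have $w_{n-1}\ge\kappa\gamma t_n$; for $n=N$ this follows from $w_{N-1}\ge\gamma$. Using $h_n,\gamma\le\Lambda^{-4}$, we obtain
$$\Lambda s_n^2\le\gamma t_n(\Lambda^2h_n+\Lambda\gamma)\le\kappa\gamma t_n$$
and
$$\Lambda s_n^2\le\gamma\Lambda^2y_n+9\gamma^2\Lambda^2(t_n-t_{n+1})\le\kappa y_n+\gamma(t_n-t_{n+1})\le h_n-h_{n+1}.$$
This proves (3.3). For $m\ge n\ge N$, (3.4) follows from $h_mw_m\le\gamma h_nt_n$. For $n<N$ and $m\ge n$, it follows from $h_m\le1$ and $w_m\le w_n$. Moreover, $s_n^2\le w_{n-1}\le w_1\le s_1^2$ for $n\ge2$.

Now $\lambda_n\ge\kappa/h_n$ and $1/(\kappa\Lambda)\le\kappa/8$. Hence (3.3) gives
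$$d_n\le\frac\kappa8h_n\min\{w_n,\sqrt{w_nw_{n+1}},\,h_{n+1}-h_{n+2}\}.\tag{3.5}$$
Define $\rho_n>0$ by $\theta_n\rho_n^2=h_nw_n-d_n$. Then (1) holds, and
$$\tfrac12h_nw_n\le\rho_n^2\le\kappa^{-1}h_nw_n.$$
Since $h_{n+1}\ge\kappa h_n$, we get $\rho_n\rho_{n+1}\ge\frac12\sqrt\kappa\,h_n\sqrt{w_nw_{n+1}}$, so (3.5) implies (2). Finally, (3.4) gives $\rho_m^2\le s_n^2/(\kappa\Lambda)\le\delta^2s_n^2$ for $m\ge n$, which completes (3). $\square$

The next lemma will produce $M_2$. An operator defined on a closed subspace is extended by zero on its orthogonal complement.

**Lemma 3.3.** *Let $X$ and $W$ be closed subspaces of a Hilbert space $K$. Let $\xi_1\in X\cap W$ be a unit vector and put $X_0=X\cap\xi_1^\perp$. Let $V:X\to K$ be bounded and linear, and suppose that*
$$\|V-P_X\|\le\tfrac1{50},\qquad\|P_WP_{X_0}\|\le\tfrac1{50}.$$
*Then, for every bounded linear operator $Z:X\to W$, there is a self-adjoint operator $R$ on $K$ such that $P_WRV=Z$, $\|R\|\le12\|Z\|$ and*
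$$\langle RV\xi,V\xi'\rangle=0,\quad\forall\xi,\xi'\in X_0.$$

*Proof.* Put $\epsilon=1/50$. Let $\pi$ and $\Pi$ be the orthogonal projections onto $\mathbb R\xi_1$ and the closed subspace $VX_0$, respectively. Then $\|P_WP_X-\pi\|\le\epsilon$. For $\xi\in X_0$, we have $\|P_WV\xi\|\le2\epsilon\|\xi\|\le3\epsilon\|V\xi\|$, so $\|P_W\Pi\|\le3\epsilon$.

Let $\mathcal L$ be the Banach space of bounded operators $f$ on $K$ with $f=P_WfP_X$. For $f\in\mathcal L$, define
$$R_0(f)=f+f^*-\pi f^*\pi,\qquad R(f)=R_0(f)-\Pi R_0(f)\Pi.$$
These operators are self-adjoint, with norms at most $3\|f\|$ and $6\|f\|$, and $\Pi R(f)\Pi=0$. Since $f^*=P_Xf^*P_W$, we have
$$P_WR_0(f)P_X-f=(P_WP_X)f^*(P_WP_X)-\pi f^*\pi,$$
whose norm is at most $2\epsilon\|f\|$. Replacing $P_X$ by $V$ on the left adds at most $3\epsilon\|f\|$. Also, $\|P_W\Pi R_0(f)\Pi V\|\le18\epsilon\|f\|$. Therefore
$$\|P_WR(f)V-f\|\le23\epsilon\|f\|\le\tfrac12\|f\|.$$
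Thus the linear mapping $f\mapsto P_WR(f)V$ of $\mathcal L$ into itself has an inverse of norm at most $2$. Take $R=R(f)$, where $f$ is the preimage of $Z$. $\square$

**Theorem 3.4.** *Let $\eta,\tau\in(-1,1)$, let $\{\alpha_n\},\{\beta_n\},\{r_n\}$ be given sequences satisfying (1.1), and let $\omega\in(0,1)$. Let $\varepsilon_n\ge0$ satisfy*
$$\sum_{k\ge n}\varepsilon_k^2=O(1/n).$$
*Then there are closed subspaces $M_1,M_2,M_3$ of $\ell^2$ and $x_1\in\ell^2$ such that $\|P_2P_1\|\le\omega$ and the method for $(M_1,M_2,M_3)$ satisfies*
$$\|x_n-P_\Omega x_1\|=\|x_n\|\asymp\varepsilon_n+\frac1n.$$

*Proof.* By the assumptions, there is $\kappa\in(0,1/3]$ such that
$$\kappa\le\theta_n\le1-2\kappa,\qquad\theta_n'\ge\kappa,\qquad1-\beta_n\ge\kappa,\quad\forall n\in\mathbb N.$$
Put $\mu=\min\{1/8,\omega^2/2\}$ and $\delta=\kappa^2\mu/150$, and take the sequences of Lemma 3.2. Let $X$ be a Hilbert space with orthonormal basis $\{\xi_n\}$, and put $X_0=X\cap\xi_1^\perp$. Set
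$$K=X\oplus X,\qquad H=\mathbb Re\oplus(K\oplus K),\qquad\|e\|=1.$$
We identify $X$ with the first summand of $K$, and $K$ with the first summand of $K\oplus K$. The space $H$ is isometric to $\ell^2$.

*Step 1: the subspace $M_1$.* Let $G$ be the symmetric tridiagonal matrix on $X$ given by
$$G_{nn}=\frac{\rho_n^2}{s_n^2},\qquad G_{n,n+1}=-\frac{d_n}{s_ns_{n+1}}=-\frac{s_{n+1}}{\lambda_ns_n},$$
and let $G_0$ be its diagonal part. By Lemma 3.2(2) and (3),
$$G_{nn}\le\delta^2,\qquad|G_{n,n+1}|\le\tfrac14\sqrt{G_{nn}G_{n+1,n+1}}.\tag{3.6}$$
Hence $\frac12G_0\le G\le\frac32G_0\le I$. Lemma 2.2 gives a projection $\widehat G$ on $K$, and
$$\|\widehat GP_X\|\le2\delta,\qquad s_n\|\widehat G\xi_n\|=\rho_n.$$
Let $M_1\subset K$ be the kernel of $\widehat G$, and put
$$p_n=h_ne+s_n\xi_n.$$
We shall prove that $x_1=p_1$ generates $x_n=p_n$. Until then, $a_n,v_n,b_n,z_n$ denote the vectors computed with $p_n$ in place of $x_n$.

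We have $a_n=h_ne+s_n\widehat G\xi_n$. Thus $\|a_n\|^2=h_n^2+\rho_n^2$ and $\langle p_m,a_n\rangle=h_mh_n+s_ms_nG_{mn}$. By Lemma 3.2(1),
$$\langle p_m,a_n\rangle\le\theta_n\|a_n\|^2\quad(m>n),\quad\text{with equality for }m=n+1.\tag{3.7}$$

*Step 2: the subspace $M_3$.* Put $g_n=\widehat G\xi_n-G_{n,n+1}\xi_{n+1}$. Since $\lambda_nh_n=1-h_{n+1}$, we have
$$c_n:=p_1-p_{n+1}-\lambda_na_n=s_1\xi_1-\lambda_ns_ng_n.\tag{3.8}$$
As $G$ is tridiagonal, $g_n\perp\xi_m$ for $m>n$. Consequently,
$$\langle p_m,c_n\rangle=0\quad(m>n).\tag{3.9}$$
Let $W\subset K$ be the closed linear span of $\xi_1,g_1,g_2,\dots$, and let $M_3$ be its orthogonal complement in $H$. We claim that
$$\|P_WP_{X_0}\|\le6\delta.\tag{3.10}$$
Consider a finite sum $w=\zeta_0\xi_1+\sum_{n\ge1}\zeta_ng_n$. Then $w=\zeta_0\xi_1+\widehat G\xi-\xi'$, where
$$\xi=\sum_{n\ge1}\zeta_n\xi_n,\qquad\xi'=\sum_{n\ge1}\zeta_nG_{n,n+1}\xi_{n+1}.$$
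By (3.6),
$$\|\xi'\|^2\le\frac{\delta^2}{16}\langle G_0\xi,\xi\rangle\le\delta^2\|\widehat G\xi\|^2.$$
Also, $\|P_X\widehat G\xi\|\le\|P_X\widehat G\|\,\|\widehat G\xi\|\le2\delta\|\widehat G\xi\|$. It follows that
$$\|P_{X_0}w\|\le3\delta\|\widehat G\xi\|,\qquad\|w\|\ge\|(I-P_X)\widehat G\xi\|\ge\tfrac12\|\widehat G\xi\|.$$
Thus $\|P_{X_0}P_W\|\le6\delta$, and taking adjoints gives (3.10).

*Step 3: the subspace $M_2$.* Define $V:X\to K$ by $V\xi_n=\xi_n-(1-\alpha_n)\widehat G\xi_n$. Then $\|V-P_X\|\le2\delta$ and
$$v_n=p_n-(1-\alpha_n)a_n=\alpha_nh_ne+s_nV\xi_n.$$
Put $\gamma_1=1/s_1$, and choose $\gamma_n>0$ for $n\ge2$ such that $\sum_{n\ge2}\gamma_n^2\|c_n\|^2\le\delta^2$. Define $B:X\to W$ by $B\xi_n=\gamma_nc_n$.

Let $\pi$ be the projection onto $\mathbb R\xi_1$. We have $B\xi_1=\xi_1-\lambda_1g_1$, where $\lambda_1\le1$ and $\|g_1\|\le2\delta$. Hence $\|B-\pi\|\le3\delta$. By (3.10), $\|P_WV-\pi\|\le8\delta$. Define $Z:X\to W$ by
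$$Z\xi_n=\sigma_n(B-P_WV)\xi_n,\qquad\sigma_n=\frac{\beta_n+(1-\beta_n)\mu}{(1-\beta_n)\mu}\in\Big[1,\frac1{\kappa\mu}\Big].$$
Then $\|Z\|\le11\delta/(\kappa\mu)$. Since $6\delta\le1/50$, Lemma 3.3 gives a self-adjoint operator $R$ on $K$ with
$$P_WRV=Z,\qquad\|R\|\le\kappa,\qquad\langle RV\xi_n,V\xi_m\rangle=0\quad(m,n\ge2).\tag{3.11}$$
Put $Y=\mu(I+R)$. Then $\frac23\mu I\le Y\le2\mu I\le\frac14I$, so Lemma 2.2 gives a projection $\widehat Y$ on $K\oplus K$. Let
$$M_2=\mathbb Re\oplus\widehat Y(K\oplus K).$$
For $x\in M_1\subset K$, we have $\|P_2x\|^2=\langle Yx,x\rangle\le\omega^2\|x\|^2$. Thus $\|P_2P_1\|\le\omega$ and $\Omega=\{0\}$.

Since $W\subset K$, we obtain from (3.11) that
$$\begin{aligned}
z_n-P_3z_n=P_Wz_n&=s_nP_W\big(\beta_nI+(1-\beta_n)Y\big)V\xi_n\\
&=s_n(1-\beta_n)\mu\,(\sigma_nP_WV\xi_n+Z\xi_n)\\
&=s_n\big(\beta_n+(1-\beta_n)\mu\big)\gamma_nc_n.
\end{aligned}\tag{3.12}$$
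Therefore the third inequality in (2.1) is exactly $\langle z,c_n\rangle\le0$.

*Step 4: the second half-space.* We have $b_n=s_n(I-\widehat Y)V\xi_n$, and hence
$$\|b_n\|^2=s_n^2\langle(I-Y)V\xi_n,V\xi_n\rangle\ge\tfrac34(1-2\delta)^2s_n^2\ge\tfrac12s_n^2.$$
Let $m>n$. Then
$$\langle p_m,b_n\rangle=(1-\mu)s_ms_n\langle\xi_m,V\xi_n\rangle-\mu s_ms_n\langle\xi_m,RV\xi_n\rangle.$$
The first term is at most $s_ms_n|G_{mn}|\le\rho_m\rho_n\le\delta^2s_n^2$. For the second term, we claim that
$$s_m|\langle\xi_m,RV\xi_n\rangle|\le2\kappa s_n.$$
If $n=1$, this follows from $s_m\le s_1$ and $\|RV\|\le2\kappa$. If $n\ge2$, write $\xi_m=V\xi_m+(1-\alpha_m)\widehat G\xi_m$. By (3.11), the left side is at most $2\kappa s_m\|\widehat G\xi_m\|=2\kappa\rho_m\le2\kappa s_n$. We conclude that
$$\langle p_m,b_n\rangle\le(\delta^2+2\mu\kappa)s_n^2\le\tfrac\kappa2s_n^2\le\theta_n'\|b_n\|^2\quad(m>n).\tag{3.13}$$

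*Step 5: the iterates.* Let $x_1=p_1$, and suppose that $x_k=p_k$ for all $k\le n$. By (3.7), (3.9), (3.12) and (3.13), the point $p_{n+1}$ satisfies (2.1) for each index $k\le n$. Hence $p_{n+1}\in C_{n+1}$. For $z\in C_{n+1}$, we have from (3.7)–(3.9) that
$$\langle z-p_{n+1},x_1-p_{n+1}\rangle=\lambda_n\big(\langle z,a_n\rangle-\theta_n\|a_n\|^2\big)+\langle z,c_n\rangle\le0.$$
By Lemma 2.1, $x_{n+1}=p_{n+1}$. Thus $\|x_n\|^2=h_n^2+s_n^2$ for all $n$, and Lemma 3.2(4) gives the result. $\square$

**Remark 3.5.** The auxiliary sequences in this example converge no faster. Indeed, $\|z_n\|^2\ge\|P_2v_n\|^2\ge\mu s_n^2/2$, and (3.12) gives $\|P_Wz_n\|\le\delta s_n$ for $n\ge2$. Hence, for $n\ge2$,
$$(\mu/2-\delta^2)^{1/2}s_n\le\|u_n\|\le\|z_n\|\le\|v_n\|\le\|x_n\|.$$

## 4. Applications

In this section, we deduce the worst-case rates and compare (1.2) with other choices of half-spaces. We begin by describing all possible lower bounds for the errors.

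**Theorem 4.1.** *Fix $\eta,\tau\in(-1,1)$ and parameters satisfying (1.1). For a nonnegative sequence $\{\varepsilon_n\}$, the following are equivalent:*

1. *$\sum_{k\ge n}\varepsilon_k^2=O(1/n)$;*
2. *for some regular triple of closed subspaces of a Hilbert space and some $x_1$, the method satisfies $\|x_n-P_\Omega x_1\|\ge\varepsilon_n$ for all $n$.*

*Proof.* Lemma 3.1 shows that (2) implies (1). Conversely, apply Theorem 3.4. By (2.1), multiplying $x_1$ by a positive number multiplies every $x_n$ by that number. A sufficiently large multiple gives (2). $\square$

The following theorem gives the sharp rates for the best and the last iterate.

**Theorem 4.2.** *Fix $\eta,\tau\in(-1,1)$ and parameters satisfying (1.1). For every regular triple and every $x_1$,*
$$\min_{k\le n}\|x_k-P_\Omega x_1\|=O(1/n),\qquad\|x_n-P_\Omega x_1\|=O(1/\sqrt n).$$
*For each $\omega\in(0,1)$, there are a triple in $\ell^2$ with $\|P_2P_1\|\le\omega$ and a point $x_1$ for which*
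$$\inf_n n\|x_n-P_\Omega x_1\|>0\quad\text{and}\quad\limsup_{n\to\infty}\sqrt n\,\|x_n-P_\Omega x_1\|>0.$$

*Proof.* Both upper bounds follow from Lemma 3.1; for the first, consider the terms with $n/2\le k\le n$. For the example, put $\varepsilon_n=n^{-1/2}$ when $n$ is a power of $2$, and $\varepsilon_n=0$ otherwise. Then $\sum_{k\ge n}\varepsilon_k^2\le2/n$, so Theorem 3.4 applies. $\square$

In this example, cyclic projections satisfy $\|(P_3P_2P_1)^nx_1\|\le\omega^n\|x_1\|$. The next theorem shows that $(-1,1)$ cannot be replaced by $[-1,1)$ in Theorem 3.4. Its half-spaces are supporting half-spaces, as in [6].

**Theorem 4.3.** *Let $\eta=\tau=-1$ and $\alpha_n=\beta_n=0$. For every regular triple, there is $q\in[0,1)$ such that*
$$\|x_{n+1}-P_\Omega x_1\|\le q\|x_n-P_\Omega x_1\|,\quad\forall n\in\mathbb N,\ x_1\in H.$$

*Proof.* Here $\theta_n=\theta_n'=0$, so $C_n$ is a cone and $x_1-x_n\perp x_n$. Together with (2.2), this gives $\Delta_n=\|x_n-P_\Omega x_1\|^2$ in the proof of Lemma 3.1. The constant $L$ there does not depend on $x_1$. By (3.2), we can take $q=(1-L^{-2})^{1/2}$. $\square$

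Finally, let $A=0$ and $\eta=\tau=\alpha_n=\beta_n=0$. The inequalities in (1.2) reduce to
$$\|Sx_n-z\|\le\|x_n-z\|,\qquad\|TSx_n-z\|\le\|Sx_n-z\|.\tag{4.1}$$
They imply the single inequality $\|TSx_n-z\|\le\|x_n-z\|$ used by the unrelaxed method of [9] for $TS$. Thus, from the same point, (1.2) removes at least as much as that method. Nevertheless, it can be exponentially slower.

**Theorem 4.4.** *Let $\omega\in(0,1)$, $T=0$, $A=0$ and $\eta=\tau=\alpha_n=\beta_n=0$. There are a linear operator $S$ on $\ell^2$ with $\|S\|\le\omega$ and a point $x_1$ such that (1.2) satisfies $\|x_n\|\asymp1/n$. From the same point, the unrelaxed method of [9] for $TS$ generates $2^{1-n}x_1$.*

*Proof.* Since $TS=0$, the method of [9] adds the inequality $2\langle z,x_n\rangle\le\|x_n\|^2$. The last assertion follows by induction.

Put $\rho=\omega/8$. The polynomial
$$t^2-(1+\rho)t+\rho(1+\rho)\tag{4.2}$$
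is positive at $\rho$ and negative at $2\rho$, so it has a simple root $k\in(\rho,2\rho)$. Put $\gamma=(k-\rho)/2$. Let $N$ be a large integer; the constants in the $O$-terms below depend only on $\rho$. Let $e_0,e_1,\dots$ be an orthonormal basis, put $p_1=e_0+e_1$ and, for $n\ge2$, put
$$h_n=\frac\gamma{n+N},\qquad s_n=\sqrt{h_n(2h_{n+1}-h_n)},\qquad p_n=h_ne_0+s_ne_n.$$
For $n\ge2$, we have $h_n/2\le s_n\le h_n$ and
$$\|p_n\|^2=2\langle p_n,p_{n+1}\rangle,\qquad s_n^2\le h_nh_{n+1}=\gamma(h_n-h_{n+1}).\tag{4.3}$$

Write $q_n=p_1-p_{n+1}$. We define
$$v_1=\frac{2\langle p_2,q_1\rangle}{\|q_1\|^2}q_1,\qquad v_n=k_nh_nq_n-\rho p_n\quad(n\ge2),$$
where $k_n$ is chosen so that
$$2\langle p_{n+1},v_n\rangle=\|v_n\|^2.\tag{4.4}$$
Equation (4.4) holds for $n=1$. For $n\ge2$, it says that $k_n$ is a root of
$$\frac{\|q_n\|^2}2t^2-\Big(\rho(1-h_{n+1})+\frac{h_{n+1}}{h_n}(1-2h_{n+2})\Big)t+\rho(1+\rho)\frac{h_{n+1}}{h_n}.$$
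These coefficients differ from those of (4.2) by $O(1/(n+N))$. For large $N$, we can therefore take $k_n=k+O(1/(n+N))$. Putting $\zeta_n=k_n(1-h_{n+1})-\rho$, we may assume that $0<k_n\le1$ and $\gamma\le\zeta_n\le1$ for all $n\ge2$.

Define $Se_0=kp_1-\rho e_0$, $Se_1=v_1-Se_0$ and
$$Se_n=-\rho e_n+\frac{h_n}{s_n}\big((k_n-k)p_1-k_np_{n+1}\big)\quad(n\ge2).$$
Then $Sp_n=v_n$ for all $n$. We have $\|Se_0\|\le3\rho$, $\|v_1\|=O(1/N)$ and $\sum_{n\ge2}\|Se_n+\rho e_n\|^2=O(1/N)$. Hence $S$ extends to a bounded operator with $\|S\|\le7\rho+O(N^{-1/2})\le\omega$ for large $N$.

At $x_n=p_n$, the inequalities (4.1) are
$$2\langle z,p_n-v_n\rangle\le\|p_n\|^2-\|v_n\|^2,\qquad2\langle z,v_n\rangle\le\|v_n\|^2.\tag{4.5}$$
Let $n\ge2$. By (4.3) and (4.4), both are equalities at $z=p_{n+1}$. For $m\ge n+2$, (4.3) gives
$$\langle p_{n+1}-p_m,v_n\rangle=h_n\big((h_{n+1}-h_m)\zeta_n-k_ns_{n+1}^2\big)\ge0,$$
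$$\langle p_{n+1}-p_m,p_n-v_n\rangle=h_n\big((h_{n+1}-h_m)(1-\zeta_n)+k_ns_{n+1}^2\big)\ge0.$$
Thus every $p_m$ with $m>n$ satisfies (4.5). Moreover,
$$k_nh_n(p_1-p_{n+1})=\rho(p_n-v_n)+(1+\rho)v_n.$$

Let $n=1$. The first inequality in (4.5) holds at every $p_m$ with $m\ge2$ when $N$ is large, because $\|p_m\|$ and $\|v_1\|$ are $O(1/N)$. The vector $v_1$ is a positive multiple of $q_1=p_1-p_2$. The second inequality is an equality at $p_2$, and it holds at $p_m$ for $m\ge3$ because
$$\langle p_2-p_m,q_1\rangle=(h_2-h_m)(1-h_2)-s_2^2\ge(h_2-h_3)(1-h_2-\gamma)\ge0.$$

Hence, for every $n$, the point $p_{n+1}$ satisfies all inequalities with index at most $n$, and $p_1-p_{n+1}$ is a nonnegative combination of the normal vectors of those which are equalities at $p_{n+1}$. By Lemma 2.1 and induction, $x_1=p_1$ generates $x_n=p_n$. Therefore $\|x_n\|\asymp1/n$. $\square$

In Theorem 4.4, condition (3.1) holds because $u_n=0$. By Lemma 3.1, the order $1/n$ is again the worst possible for the best iterate. Our constructions are infinite-dimensional, and Theorem 3.4 uses all three operators. We do not know whether the order $1/n$ can occur for two regular subspaces in the scheme of [8, Theorem 4.7].
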